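# Learning from realized matches can split identical groups into selective and non-selective roles

Claude

*Autonomous unpublished manuscript*

## Abstract

In many two-sided markets, one side rejects almost every offer while the other accepts far more readily. Gelastopoulos (2026) traced this to feedback among agents who adjust their selectivity toward a target matching rate. Those agents react to their *expected* matching rate, and the selective side is the one with the smaller total target. That paper asked whether the same holds when agents react to the matches they have actually had. We show that it need not.

For bounded monotone adjustment rules, exponentially fading memory and generic targets, we analyze the stochastic system as the adaptation rate $r$ tends to zero and the encounter rate grows like $r^{-\gamma}$, with $\gamma>1$. Each group has an explicit index. It can sustain the non-selective role if its index exceeds one, and cannot if its index is below one.

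Both indices can exceed one. Either assignment of roles is then stable, even between groups of identical composition, and for $\gamma=2$ such groups split even from a perfectly symmetric start. Sufficiently strong reactions to shortfalls make both assignments stable whatever the imbalance in numbers and targets. Both indices can also be below one, and then everyone becomes selective.

The same threshold decides whether an initial polarization grows or collapses in large markets with a common response curve and continuously distributed targets, at any fixed encounter rate and small fixed adaptation rate. There, stable roles last for a time exponential in the market size.

## 1 Introduction

In dating, hiring and housing, the two sides of a market often behave very differently. Members of one side turn down most of their opportunities, and members of the other take what they can get. It is tempting to infer that the selective side is scarcer, or less eager to match.

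Gelastopoulos (2026) showed that the *size* of the behavioral gap is a poor guide to the size of any such difference. In that model, each agent lowers their standards when matching less often than a personal target and raises them otherwise. If encounters are frequent, a minute difference between the groups' total targets drives them to opposite extremes. The *direction* of the gap remains informative, however. The equilibrium is unique whenever the totals differ, and the group with the smaller total is the selective one.

The agents of that model respond to their expected matching rate, which they cannot observe. The Discussion of that paper suggests that recent experience should be an adequate substitute when adaptation is slow relative to encounters. It leaves open whether this is so and, if not, what happens instead. The answer determines whether feedback only amplifies differences between groups or can also create them.

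Our starting point is that the two roles produce different experiences of the same average matching rate. A selective female surrounded by receptive males gets a match as soon as she wants one. Her matches are almost periodic, and she never falls far below her target. A male in the same market receives a random share of those matches, with droughts and gluts. If droughts move him sufficiently more than gluts do, he keeps lowering his standards, although he has her target, her adjustment rule and her average matching rate. His receptiveness in turn keeps her matches regular.

We keep the model of Gelastopoulos (2026), take the adjustment rules to be bounded and monotone, and replace the expected rate by an exponentially weighted count of realized matches. Write $r$ for the adaptation rate and $K$ for the encounter rate of a pair. We obtain three results.

1. For a fixed population and fixed $K$, the deterministic model is the correct limit as $r\to0$, after a shift of the targets (Proposition 2.1).
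2. For a fixed population with generic targets and $K$ proportional to $r^{-\gamma}$, $\gamma>1$, a different limit appears. It can support either one of the two role assignments, both of them, or neither (Theorem 2.2).
3. In large markets with a common response curve and continuously distributed targets, the same threshold governs a polarized start for every fixed $K$ and all small fixed $r$ (Theorem 2.4).

In the last two settings, groups of identical composition can hold opposite roles, and the selective group can be the more numerous and more eager one.

### 1.1 Relation to the literature

The closest work is Gelastopoulos (2026), whose theorems concern the deterministic equations and are unaffected by ours. We take from it the model, the question, and the fixed-point argument adapted in Lemma 3.4.

Burdett and Wright (1998) showed that selectivity can be self-fulfilling. Their search model has rational agents and can have several equilibria, depending on the distribution of match values. In evolutionary models, feedback makes sex roles diverge across generations (Kokko & Johnstone, 2002; Fromhage & Jennions, 2016). Tan et al. (2026) study how feedback across generations of users magnifies gender disparity in online dating. Our agents do not optimize, reproduce or leave. The multiplicity comes from the timing of their matches, and it is absent when the same agents respond to expected rates.

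Reacting more strongly to shortfalls than to surpluses is a form of loss aversion (Kahneman & Tversky, 1979). The curvature ratio in Proposition 2.5 is analogous to relative prudence (Kimball, 1990). Our proofs use stochastic averaging (Kurtz, 1992) and the fluid-limit approach to stability and transience of queueing networks (Dai, 1995; Meyn, 1995).

## 2 Main results

### 2.1 Model description

There are $M\ge2$ males and $N\ge2$ females, with acceptance probabilities $a_i(t)$ and $b_j(t)$. Write $A=\sum_ia_i$, $B=\sum_jb_j$ and $\bar a=A/M$. Male $i$ and female $j$ match at random times, with intensity $Ka_ib_j$. Matches take no time.

The *experienced matching rate* of male $i$ is

$$y_i(t)=y_i(0)e^{-t}+\sum_{s\le t}e^{-(t-s)},\tag{1}$$

where the sum runs over the times of his matches and $y_i(0)\ge0$. The experienced rate $z_j$ of female $j$ is defined likewise. The unit of time is thus the span of memory, so long memories correspond to large targets. Agents adapt according to

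$$\frac{da_i}{dt}=r\,g_i(y_i),\qquad \frac{db_j}{dt}=r\,h_j(z_j),\qquad\text{subject to }a_i,b_j\in[0,1],\tag{2}$$

where $0<r\le1$.

A *rule with target* $c>0$ is a bounded, Lipschitz, non-increasing function on $[0,\infty)$ that is positive on $[0,c)$ and negative on $(c,\infty)$. We assume that $g_i$ and $h_j$ are rules with targets $c_i$ and $d_j$.

Replacing $y_i$ by $Ka_iB$ and $z_j$ by $Kb_jA$ in (2) gives the *mean-field system*. If $\sum_ic_i\ne\sum_jd_j$, it has a unique equilibrium, which attracts every trajectory (Gelastopoulos, 2026, Theorem 2.1 and Section 3).

### 2.2 Analytical results

A rule $g$ with target $c$ has two effective targets. The first applies when matches arrive at random. Let $Z_m=\sum e^{-s}$, summed over a Poisson process of rate $m$ on $(0,\infty)$, and define $c^*$ by

$$\bar g(m)=\mathbb E\,g(Z_m),\qquad \bar g(c^*)=0.$$

The second applies when matches are available on demand. An agent who matches whenever their experienced rate falls to $c$ does so at frequency

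$$c^\circ=\frac1{\log(1+1/c)}>c.$$

Only the first target matters when the population and the encounter rate are fixed.

**Proposition 2.1 (Fixed encounter rate).** *Fix the population, $K$ and the initial state. As $r\to0$, the path $\tau\mapsto(\mathbf a,\mathbf b)(\tau/r)$ converges in probability, uniformly on bounded intervals, to the solution of the mean-field system with rules $\bar g_i,\bar h_j$ and adaptation rate $1$.*

Extreme polarization requires frequent encounters. We therefore consider the regime

$$r\to0,\qquad K=K_0r^{-\gamma},\qquad K_0>0\text{ and }\gamma>1\text{ fixed}.\tag{3}$$

We call the targets *generic* if $c_1^\circ,\dots,c_M^\circ$ are linearly independent over $\mathbb Q$, and so are $d_1^\circ,\dots,d_N^\circ$. This holds almost surely if the targets within each group are drawn independently from a density. It allows the two groups to be exact copies of each other.

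**The indices.** Suppose that female $j$ matches with period $T_j=1/d_j^\circ$, and that a given male receives each match with probability $p$. His experienced rate at a random time is

$$Y(p)=\sum_{j=1}^N\sum_{k\ge0}\mathbf 1\{\xi_{jk}\le p\}\,e^{-(U_j+k)T_j},$$

where all $U_j$ and $\xi_{jk}$ are independent and uniform on $[0,1]$. Define

$$G_i(p)=\mathbb E\,g_i(Y(p)),\qquad p_i=\max\{p\in[0,1]:G_i(p)\ge0\},\qquad \Gamma_{\rm m}=\sum_ip_i.\tag{4}$$

Thus $p_i$ is the share of all matches that male $i$ needs in order to stop lowering his standards. If $\Gamma_{\rm m}>1$, these needs cannot all be met. In that case we define the polarized state $E_{\rm m}=(\hat{\mathbf a},\mathbf 0)$ by

$$\hat a_i=\min\{p_i\hat A,1\},\qquad \hat A=\sum_i\hat a_i>0.\tag{5}$$

These equations have a unique solution (Lemma 3.4), and in it at least one male accepts everyone. Exchanging the groups defines $\Gamma_{\rm f}$ and, when $\Gamma_{\rm f}>1$, the state $E_{\rm f}=(\mathbf 0,\hat{\mathbf b})$.

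**The lead.** Put $\mu_i=|g_i(\infty)|$ and $\nu_j=|h_j(\infty)|$. The *lead* of the males is

$$L(\mathbf a,\mathbf b)=\max_i\frac{a_i}{\mu_i}-\max_j\frac{b_j}{\nu_j},$$

and that of the females is $-L$. When all $\mu_i$ and $\nu_j$ are equal, the leading group is the one containing the least selective individual.

**Settling.** Fix $0<\beta<\min\{1,\gamma-1\}$. The system *settles* in a set $E$ if for every $\delta>0$ there is an $S$ such that, as $r\to0$,

$$\mathbb P\Big(\operatorname{dist}\big((\mathbf a,\mathbf b)(t),E\big)\le\delta\ \text{ for all }t\in[S/r,\ \exp(r^{-\beta})]\Big)\to1.$$

Distances are in the maximum norm.

**Theorem 2.2 (Which roles can be sustained).** *Fix a population with generic targets and an initial state, and consider regime (3). The following statements hold, as do those obtained by exchanging the groups.*

1. *If $\Gamma_{\rm m}>1$ and the males have a positive initial lead, the system settles at $E_{\rm m}$.*
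2. *If $\Gamma_{\rm m}<1$, the system settles in $\{\mathbf a=\mathbf 0\}$, whatever the initial state.*
3. *Suppose that $\gamma=2$, neither index equals $1$, and at least one exceeds $1$. Whatever the initial state, the system settles in the set of those polarized states whose index exceeds $1$.*

There are therefore four phases.

| | $\Gamma_{\rm f}<1$ | $\Gamma_{\rm f}>1$ |
|---|---|---|
| $\Gamma_{\rm m}>1$ | Only males can stay non-selective | Either group can, and the initial lead decides |
| $\Gamma_{\rm m}<1$ | Everyone becomes selective | Only females can stay non-selective |

Section 2.4 shows that all four occur.

### 2.3 Large markets

Fix a *response curve* $\varphi$, meaning a rule with target $1$, and a compact interval $I\subset(0,\infty)$. In this section all targets lie in $I$, and an agent with target $c$ uses the rule $\varphi(\cdot/c)$. Write $D=\sum_jd_j^\circ$.

**Proposition 2.3 (Indices of large groups).** *As $N\to\infty$, $\max_i|Dp_i-c_i^*|\to0$, uniformly over $M$ and the targets. Hence, as $M,N\to\infty$,*

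$$\Gamma_{\rm m}\sim\frac{\sum_ic_i^*}{\sum_jd_j^\circ},\qquad \Gamma_{\rm f}\sim\frac{\sum_jd_j^*}{\sum_ic_i^\circ}.\tag{6}$$

If the two effective targets coincided, these ratios would be reciprocal and we would recover the mean-field dichotomy. The gap between $c^*$ and $c^\circ$ creates the other two phases.

In a large market, this threshold requires no relation between $K$ and $r$. Let $M,N\to\infty$ with $M/N$ converging to a positive finite limit. Assume that the empirical distribution of targets in each group converges to a law without atoms. Let $\bar\Gamma_{\rm m}$ be the limit of the first ratio in (6). When it exceeds $1$, define $\hat{\mathbf a}$ by (5) with $c_i^*/D$ in place of $p_i$.

**Theorem 2.4 (Large markets at any encounter rate).** *Assume $\bar\Gamma_{\rm m}\neq1$. For every $\delta\in(0,1)$ there are $S,r_0>0$ with the following property. Fix any $r\le r_0$ and $K>0$, and start from a state with*

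$$\bar a\ge\delta,\qquad \mathbf b=\mathbf 0,\qquad y_i\le c_i+1,\qquad d_j\le z_j\le d_j+1.$$

*There is a $\kappa>0$ such that, for all large $N$, the following holds with probability at least $1-e^{-\kappa N}$.*

1. *If $\bar\Gamma_{\rm m}>1$, then $\frac1M\sum_i|a_i-\hat a_i|\le\delta$ and $\max_jb_j\le r$ throughout $[S/r,e^{\kappa N}]$.*
2. *If $\bar\Gamma_{\rm m}<1$, then by time $S/r$ the system visits a state with $\bar a\le\delta/2$ and $\max_jb_j\le r$.*

When both limiting indices exceed $1$, the theorem applies to either assignment of roles. A larger population then strengthens the bound on how long each assignment lasts.

### 2.4 Consequences

#### Identical groups can take opposite roles

By (6), large identical groups have indices above $1$ when $c^*>c^\circ$. The next result identifies response curves with this property.

**Proposition 2.5.** *Let $g=\varphi(\cdot/c)$.*

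1. *If $\varphi$ has one-sided derivatives at $1$ with $|\varphi'(1-)|>|\varphi'(1+)|$, then $c^*>c^\circ$ for all large $c$.*
2. *Suppose $\varphi$ is $C^2$ near $1$ with $\varphi'(1)<0$, and put $P=\varphi''(1)/|\varphi'(1)|$. For all large $c$, we have $c^*>c^\circ$ if $P>2$ and $c^*<c^\circ$ if $P<2$.*
3. *For $\varphi(x)=e^{-\alpha x}-e^{-\alpha}$ with $\alpha>0$, we have $c^*>c^\circ$ for every $c>0$ if and only if $\alpha\ge2$.*

In particular, any amount of loss aversion is enough when memory is long.

**Corollary 2.6 (Spontaneous differentiation).** *Suppose $c^*>c^\circ$ for all $c\in I$. Let $M=N$ be sufficiently large, and let $g_i=h_i=\varphi(\cdot/c_i)$ with generic targets in $I$. In regime (3), the system settles at $E_{\rm m}$ if initially $L>0$, and at $E_{\rm f}$ if initially $L<0$. If $\gamma=2$ and the two groups start in identical states, it settles in $\{E_{\rm m},E_{\rm f}\}$, and each state is selected with probability tending to $1/2$.*

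#### Roles need not reveal numbers or goals

**Corollary 2.7.** *Take any population with generic targets, and multiply the positive part of every rule by $\lambda$. For all sufficiently large $\lambda$, both indices exceed $1$. In regime (3), either group can then be the selective one, according to the initial lead.*

For example, the selective group can be ten times as large as the other, and each of its members can want ten times as many matches.

#### Linear adjustment can make both groups selective

The simulations of Gelastopoulos (2026) use the linear rule. We give it an arbitrarily high speed limit:

$$g_i(y)=c_i-\min\{y,\bar y\},\qquad h_j(y)=d_j-\min\{y,\bar y\},$$

where $\bar y\ge\max\{\sum_i(c_i+1),\sum_j(d_j+1)\}$.

**Corollary 2.8.** *For these rules, $\Gamma_{\rm m}-1$ has the sign of $\sum_ic_i-\sum_jd_j^\circ$, and likewise for $\Gamma_{\rm f}$. If the targets are generic and*

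$$\sum_ic_i<\sum_jd_j^\circ,\qquad\sum_jd_j<\sum_ic_i^\circ,$$

*then in regime (3) the system settles at $(\mathbf 0,\mathbf 0)$ from every initial state.*

These inequalities hold whenever the total targets are sufficiently close. The abrupt mean-field reversal at equal totals is thus replaced by an interval of mutual selectivity.

## 3 Proofs of mathematical results

### 3.1 Preliminaries

Let $C_0\ge1$ bound the absolute values and Lipschitz constants of all rules. The letter $C$ denotes constants independent of $r$ and of the auxiliary parameters $H,v,\varepsilon$ used below. Constants $C_H$ may also depend on $H$.

We use three standard facts.

- **Reflection.** The solution of $\dot x=f(t)$ subject to $x\in[0,1]$ is a Lipschitz function of the path $x(0)+\int_0^tf$, in the uniform norm (Kruk et al., 2007).
- **Time change.** After a given stopping time, counting processes with bounded intensities and no common jumps can be represented as unit Poisson processes evaluated at their integrated intensities. These Poisson processes are independent of each other and of the past (Brown & Nair, 1988).
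- **Equidistribution.** Let $\omega_1,\dots,\omega_n$ be linearly independent over $\mathbb Q$, and let $f$ be continuous on $[0,1]^n$. Then $H^{-1}\int_0^Hf(\boldsymbol\theta+t\boldsymbol\omega\bmod1)\,dt\to\int f$ as $H\to\infty$, uniformly in $\boldsymbol\theta$. This is the Kronecker–Weyl theorem.

**Lemma 3.1.** *For every rule $g$, the function $\bar g$ is Lipschitz and strictly decreasing, with a unique positive zero. Each $G_i$ is Lipschitz and non-increasing, positive on $[0,p_i)$ and negative on $(p_i,1]$, and $p_i>0$.*

*Proof.* For $m<m'$, write $Z_{m'}=Z_m+Z'$, where $Z'$ is independent of $Z_m$ and has mean $m'-m$. This gives monotonicity and the Lipschitz bound. The decrease is strict because $Z_m<c<Z'$ has positive probability. Also, $\bar g(0)=g(0)>0$ and $\bar g(\infty)=g(\infty)<0$.

Similarly, $Y(p)$ increases with $p$, and

$$\mathbb EY(p)=pD,\qquad Y(p)\le\sum_j(d_j+1),\tag{7}$$

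where $D=\sum_jd_j^\circ$. So $G_i$ is non-increasing and Lipschitz, with $G_i(0)>0$. Suppose $G_i(p')\le0$ and $p<p'$. Then $Y(p')\ge c_i$ has positive probability. Since $Y(p)$ is obtained by deleting terms of $Y(p')$ independently, so does $Y(p)<c_i\le Y(p')$. Hence $G_i(p)>G_i(p')$. ∎

For a counting path $n$ with $n(0-)=0$, define

$$\mathcal Yn(t)=\int_{[0,t]}e^{-(t-s)}dn(s)=n(t)-\int_0^te^{-(t-s)}n(s)\,ds.$$

The second expression gives

$$\int_0^H|\mathcal Yn-\mathcal Y\tilde n|\,dt\le2\int_0^H|n-\tilde n|\,dt.\tag{8}$$

**Lemma 3.2.** *If $n$ is a Poisson process whose rate $m$ lies in a fixed bounded set, then for $H\ge1$,*

$$\mathbb E\left|\frac1H\int_0^Hg(\mathcal Yn)\,dt-\bar g(m)\right|\le\frac C{\sqrt H}.$$

*Proof.* Points more than $s$ time units old contribute at most $me^{-s}$ in expectation. Hence the mean of $g(\mathcal Yn(t))$ is within $Ce^{-t}$ of $\bar g(m)$. By independent increments, the covariance between times $t$ and $t'$ is at most $Ce^{-|t-t'|}$ in absolute value. Integrate both bounds. ∎

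*Proof of Proposition 2.1.* Divide time into blocks of length $H$. Within a block, the intensity $Ka_iB$ changes by $O(rH)$. The matches of male $i$ therefore agree with a Poisson process of the initial intensity, except with probability $O(rH^2)$. Also, $\mathbb Ey_i(t)\le y_i(0)+KN$ at all times.

By Lemma 3.2, the block average of $g_i(y_i)-\bar g_i(Ka_iB)$ has expected absolute value $O(H^{-1/2}+rH^2)$. Sum over blocks, let $r\to0$, and then let $H\to\infty$. This gives

$$\mathbb E\sup_{t\le S/r}\left|r\int_0^t\big(g_i(y_i)-\bar g_i(Ka_iB)\big)ds\right|\to0.$$

The same holds for females. Reflection and Gronwall's inequality complete the proof. ∎

### 3.2 The rhythm of a selective agent

Put $w_j=b_j/r$. Then $\dot w_j=h_j(z_j)$ subject to $w_j\in[0,1/r]$, and female $j$ matches with intensity $rKAw_j$.

She is *resting* when $w_j=0$ and $z_j\ge d_j$, and she *wakes* when $w_j=0$ and $z_j=d_j$. A *cycle* runs from one waking to the next.

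Fix a small $v>0$. A cycle starting at time $s$ is *supplied* if $A(s)\ge2C_0Mr$. It is *late* if it has no match in $[s,s+v]$. For a supplied cycle that is not late, the *excess* $n$ is its number of matches minus one. Other cycles are assigned excess zero.

**Lemma 3.3.** *For all sufficiently small $v$ there is a $\kappa_v>0$ such that:*

1. *Every cycle lasts at least $T_j$. A supplied cycle is late with conditional probability at most $\exp(-\kappa_vrKA(s))$.*
2. *In a supplied cycle that is not late, $w_j\le1$ throughout. The female returns to rest by time $s+Cv$, with $z_j\le d_j+1+n$. If $n=0$, the cycle lasts at most $T_j+v$.*
3. *Order the cycles of all females by starting time. The total excess of the first $m$ cycles after a given time exceeds $Cvm$ with probability at most $e^{-vm}$.*

*The constants do not depend on $K$, $M$ or $N$, and are uniform over the rules of Section 2.3.*

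*Proof.* Drop the index $j$ and take $s=0$. Let $t_1$ be the time of the first match. Before $t_1$ we have $z<d$, and afterwards $z(t)\ge de^{-t}+e^{-(t-t_1)}$. So the cycle lasts at least $\log(1+e^{t_1}/d)\ge T$.

In a supplied cycle, $A$ stays within a factor of two of $A(0)$ on $[0,1]$. Put $\lambda=rKA(0)$. For $t\le\min\{t_1,v\}$,

$$w(t)=\phi(t):=\int_0^th(de^{-u})\,du.$$

The probability of being late is thus at most $\exp(-\frac\lambda2\int_0^v\phi)$. This proves part 1.

Suppose $t_1\le v$. For small $v$, we have $z(t_1)\ge d+3/4$, so $z\ge d+1/2$ for a further time bounded below independently of $v$. During that time $w$ falls at speed at least $\eta=|h(d+1/2)|$, starting from $\phi(t_1)\le C_0v$. It therefore vanishes within time $C_0v/\eta$. If no further match occurs, the cycle lasts exactly $\log(1+e^{t_1}/d)\le T+v$. This proves part 2.

For part 3, generate the matches of each cycle from a fresh unit Poisson process $\Pi$, run at the female's intensity. Let $\mathcal E$ be its first point. When $t_1\le v$, we have $\mathcal E\ge\frac\lambda2\int_0^{t_1}\phi$. Since $\phi'\le C_0dv$ on $[0,v]$, the integrated intensity over the rest of the cycle is at most

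$$\frac{\lambda\phi(t_1)^2}{\eta}=\frac{2\lambda}{\eta}\int_0^{t_1}\phi\phi'\le C'v\,\mathcal E$$

for a constant $C'$. Hence $n\le\tilde n:=\Pi((1+C'v)\mathcal E)-1$. The variables $\tilde n$ of different cycles are independent, and

$$\mathbb E\,2^{\tilde n}=\mathbb E\,e^{C'v\mathcal E}=(1-C'v)^{-1}.$$

Markov's inequality applied to $2^{\sum\tilde n}$ gives the bound. ∎

### 3.3 The reduced system

While the females are selective, the males will follow a system of the form

$$\frac{da_i}{d\tau}=F_i(a_i/\bar a),\qquad\text{subject to }a_i\in[0,1],\tag{9}$$

where $\tau=rt$. We need two cases:

- For a fixed population, $F_i(x)=G_i(x/M)$, and we put $q_i=Mp_i$.
- For a large market, $F_i(x)=\bar g_i(xD/M)$, and we put $q_i=Mc_i^*/D$.

In both cases the $q_i$ lie in a fixed interval $[q_-,q_+]\subset(0,\infty)$. Moreover, for each $\varepsilon>0$ there is an $\eta(\varepsilon)>0$ such that, on the domain of $F_i$,

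$$F_i(x)\ge\eta(\varepsilon)\ \text{ if }x\le q_i-\varepsilon,\qquad F_i(x)\le-\eta(\varepsilon)\ \text{ if }x\ge q_i+\varepsilon.\tag{10}$$

This follows from Lemma 3.1. For large markets, the bound is uniform because $\mathbb E\varphi(Z_m/c)$ is continuous in $(m,c)$ and $I$ is compact.

Write $\Gamma=\frac1M\sum_iq_i$ and $x_0=1/q_+$.

**Lemma 3.4.** *Suppose $|\Gamma-1|\ge\varepsilon_0>0$. There is a $\sigma>0$ such that the following holds along every solution of (9) with $\bar a>0$.*

1. *If $\Gamma<1$, then $\max_ia_i/q_i$ decreases at speed at least $\sigma$.*
2. *If $\Gamma>1$, then $\min_ia_i/q_i$ increases at speed at least $\sigma$ whenever it is below $x_0$ or no $a_i$ equals $1$. In particular, $\bar a(\tau)\ge\min\{\sigma\tau,x_0\}$.*
3. *If $\Gamma>1$, then $\Phi(x)=\frac1M\sum_i\min\{q_ix,1\}$ has a unique positive fixed point $\hat x$. For every $\delta>0$ there is an $S$ such that $|a_i(\tau)-\min\{q_i\hat x,1\}|\le\delta$ for all $i$ and all $\tau\ge S$.*

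*The constants depend only on $q_\pm,\eta(\cdot),\varepsilon_0,\delta$, and not on $M$ or the initial condition.*

*Proof.* An index maximizing $a_i/q_i$ satisfies $a_i/\bar a\ge q_i/\Gamma$, and an index minimizing it satisfies $a_i/\bar a\le q_i/\Gamma$. A minimizer with $a_i/q_i<x_0$ has $a_i<1$. Parts 1 and 2 now follow from (10).

Let $\Gamma>1$. The function $\Phi(x)-x$ is concave, vanishes at $0$, is at least $\varepsilon_0x_0$ at $x_0$, and is non-positive at $1$. It thus has a unique positive zero $\hat x\in(x_0,1]$. Concavity and the monotonicity of $\Phi$ give

$$|\Phi(x)-\hat x|\le(1-\varepsilon_0x_0)|x-\hat x|\qquad(x\ge x_0).\tag{11}$$

Suppose that $\bar a$ stays in $[x_-,x_+]\subset[x_0,1]$ from some time on. By (10), after a further time $1/\eta(\varepsilon)$ we permanently have

$$\min\{q_ix_-,1\}-\varepsilon\le a_i\le\min\{q_ix_+,1\}+\varepsilon.\tag{12}$$

Averaging gives $\Phi(x_-)-\varepsilon\le\bar a\le\Phi(x_+)+\varepsilon$. By (11), a bound $\Delta$ on $|\bar a-\hat x|$ is thereby replaced by $(1-\varepsilon_0x_0)\Delta+\varepsilon$.

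Part 2 lets us start with $[x_0,1]$ at time $x_0/\sigma$. Take $\varepsilon$ small, iterate a bounded number of times, and apply (12) once more. ∎

### 3.4 Limit paths

In this section the population is fixed and generic, and (3) holds. We work on a window $[0,S/r]$, with $S$ fixed.

A state is *admissible* if all experienced rates are at most $K^2$. An event is *very likely* if, for every $\beta'<\min\{1,\gamma-1\}$ and all small $r$, it fails with probability at most $\exp(-r^{-\beta'})$, uniformly over admissible initial states. This property survives union bounds over polynomially many events.

The number of matches in a unit interval is dominated by a Poisson variable of mean $KMN$. So, very likely,

$$y_i(t),\,z_j(t)\le K^2e^{-t}+CK\qquad(t\le S/r).\tag{13}$$

In particular, the state is admissible from time $1$ on. Each match involves one member of each group, so we also have

$$\sum_iy_i(t)-\sum_jz_j(t)=e^{-t}\Big(\sum_iy_i(0)-\sum_jz_j(0)\Big).\tag{14}$$

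Put $C_1=2/\min_j\nu_j$.

**Lemma 3.5.** *Fix $\delta,\varepsilon>0$. Very likely, the following holds for every $j$ and every interval $[s,t]\subset[0,S/r]$ on which $A\ge\delta$:*

$$\big|b_j(t)-\big(b_j(s)-r\nu_j(t-s)\big)^+\big|\le\varepsilon.$$

*Moreover, female $j$ wakes between $s$ and $s+(C_1b_j(s)+\varepsilon)/r$, unless the latter time exceeds $t$.*

*Proof.* By Lemma 3.3, very likely no cycle starting with $A\ge\delta$ is late. For fixed $u>0$ and $k$, it is also very likely that:

> (∗) Every interval of length $u$ on which $A\ge\delta$ and $w_j\ge u$ contains at least $k$ matches of female $j$.

Indeed, such an interval contains a cell of a grid of mesh $u/2$, on which her integrated intensity is at least $rK\delta u^2/2$. Time change and a union bound over cells give (∗).

We first show that if $w_j(s')\le1$, she rests within a bounded time, provided $A\ge\delta$ for that long. Choose $\theta<1/4$ so small that the band $(d_je^{-2\theta},d_je^{2\theta})$ has width below $1$. Then $z_j$ cannot remain in the band throughout $[s'+1,s'+2]$, since both a jump and uninterrupted decay take it out.

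Because $e^tz_j(t)$ is non-decreasing, $[s',s'+3]$ therefore contains an interval of length $\theta$ on which either $z_j\ge d_je^\theta$ throughout or $z_j\le d_je^{-\theta}$ throughout. On it, $h_j(z_j)$ has constant sign and absolute value at least some constant $\eta>0$. Unless she rests there, $w_j\ge\eta\theta/2$ on one half of that interval.

In that case (∗) gives $z_j(s'+3)\ge ke^{-3}$, while $w_j(s'+3)\le1+3C_0$. For large fixed $k$, $z_j$ then stays above $d_j+1$ until $w_j$ reaches zero. This proves the claim. After she rests, $w_j\le1$ up to time $t$ by Lemma 3.3. By (13), she wakes within time $O(\log K)=o(1/r)$ of coming to rest.

It remains to treat an initial part of $[s,t]$ on which $w_j>1$. After its first time unit, (∗) gives $z_j\ge k/e$. Hence $\dot w_j\le h_j(k/e)$, which is arbitrarily close to $-\nu_j$ for large $k$. Since $\dot w_j\ge-\nu_j$ always, both assertions follow. ∎

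**Lemma 3.6.** *Fix $\delta,\varepsilon>0$. Very likely, for every $i$ and every interval $[s,t]\subset[0,S/r]$ on which $A\ge\delta$,*

$$\left|r\int_s^t\big(g_i(y_i)-G_i(a_i/A)\big)\right|\le\varepsilon+2C_0C_1B(s).$$

*Proof.* Call a time *calm* if $A\ge\delta$, every female is resting with $z_j\le d_j+1$, and $\sum_iy_i\le1+\sum_j(d_j+1)$. Form successive blocks of length $H$, each starting at the first calm time at or after the end of the previous one. A block is *bad* if, for some $i$, the integrand has average exceeding $\varepsilon$ in absolute value over it.

*Step 1: bad blocks are rare.* Condition on the start of a block and shift it to time zero. Fix $i$, and put $p=a_i(0)/A(0)$ and $u_j=\log(z_j(0)/d_j)\in[0,T_j]$.

By Lemma 3.3 and its bound on $\mathbb E2^{\tilde n}$, with probability at least $1-C_Hv-o(1)$ no cycle starting in the block is late or has positive excess. Number the matches of female $j$ from $k=0$. Her $k$-th match then occurs within $(k+1)v$ of $u_j+kT_j$.

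We may choose her partner using an independent uniform variable $\xi_{jk}$, selecting male $i$ when $\xi_{jk}\le a_i/A$. Since $a_i/A=p+O(rH)$, with probability $1-o(1)$ this agrees with the test $\xi_{jk}\le p$ for all these matches. Extend the independent variables $\xi_{jk}$ to $k\in\mathbb Z$, and put

$$\tilde y(t)=\sum_j\ \sum_{k:\,u_j+kT_j\le t}\mathbf 1\{\xi_{jk}\le p\}\,e^{-(t-u_j-kT_j)}.$$

On these events, (8) gives $\int_0^H|y_i-\tilde y|\le C+C_Hv$.

Let $f_p(\mathbf U)=\mathbb E[g_i(Y(p))\mid\mathbf U]$. This function is continuous on $[0,1]^N$ and uniformly Lipschitz in $p$. The mean of $g_i(\tilde y(t))$ is its value at the fractional parts of $(t-u_j)d_j^\circ$. By genericity and equidistribution, the time average of this mean tends to $G_i(p)$ as $H\to\infty$, uniformly in $p$ and the $u_j$. As in Lemma 3.2, the time average of $g_i(\tilde y)$ has variance at most $C/H$.

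Choose $H$ large, then $v\le\varepsilon$ small, then $r$ small. Each block is now bad with conditional probability at most $\varepsilon$. By Azuma's inequality, very likely at most $2\varepsilon(S/(rH)+1)$ blocks starting in the window are bad.

*Step 2: most times are calm.* By Lemma 3.5, every female has woken after an initial part of $[s,t]$ of length at most $(C_1B(s)+\varepsilon)/r$. By (14), $\sum_iy_i\le1+\sum_jz_j$ after time $O(\log K)$.

From then on, a time fails to be calm only if some female is not resting or has $z_j>d_j+1$. Very likely no cycle in $[s,t]$ is late. A cycle with excess $n$ then contributes at most $Cv+n$ to this time. There are at most $C/r$ cycles in the window, so by Lemma 3.3 their total contribution is very likely at most $Cv/r$.

Every calm time belongs to a block, and at most two blocks straddle the ends of $[s,t]$. The integrand is bounded by $2C_0$. The quantity to be estimated is therefore at most $2C_0C_1B(s)+C(\varepsilon+rH)$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

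A *limit path* is a path in $[0,1]^{M+N}$ with $C_0$-Lipschitz coordinates that has the following two properties, together with their counterparts with the groups exchanged.

- **(P1)** On any interval $[\tau,\tau']$ where $A>0$, we have $b_j(\tau')=(b_j(\tau)-\nu_j(\tau'-\tau))^+$ for all $j$.
- **(P2)** On any interval where $A>0$ and $B=0$, we have $da_i/d\tau=G_i(a_i/A)$, subject to $a_i\in[0,1]$.

**Proposition 3.7.** *For every $\varepsilon>0$, the path $\tau\mapsto(\mathbf a,\mathbf b)(\tau/r)$ is very likely within $\varepsilon$ of some limit path, uniformly on $[0,S]$.*

*Proof.* We claim that for some $m$, every trajectory satisfying the estimates of Lemmas 3.5 and 3.6, for both groups and with both parameters equal to $1/m$, is within $\varepsilon$ of a limit path. The proposition follows from this claim.

Otherwise, choose a counterexample for each $m$. The rescaled trajectories are uniformly Lipschitz, so a subsequence converges uniformly. Its limit satisfies (P1) by Lemma 3.5, and (P2) by Lemma 3.6 and the continuity of reflection. The limit is thus a limit path, a contradiction. ∎

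### 3.5 Selection and persistence of roles

*Proof of Theorem 2.2, part 1.* Consider a limit path with $L>0$ initially. By (P1), all positive coordinates decrease at their maximal speeds until one group reaches zero. Since $L>0$, the females do so first, by time $1/\min_j\nu_j$.

Afterwards, as long as $A>0$, we have $B=0$ and the males follow (9). By Lemma 3.4, $A$ never vanishes, and the path is within $\delta/2$ of $E_{\rm m}$ after a time $S$. This time does not depend on the path or on the size of its lead.

We may take $\delta$ so small that $L$ is bounded away from zero within distance $\delta$ of $E_{\rm m}$. Apply Proposition 3.7 successively on the windows $[nS/r,(n+2)S/r]$, $n\ge0$, with a sufficiently small tolerance. Each window starts, very likely, from an admissible state whose lead is bounded away from zero. The process is then very likely within $\delta$ of $E_{\rm m}$ on the window's second half.

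A union bound with $\beta'>\beta$ covers all times up to $\exp(r^{-\beta})$. The convergence is uniform over admissible initial states whose lead exceeds a given positive number. ∎

*Proof of part 2.* Consider a maximal interval on which a limit path has $A>0$. By (P1), $B$ is positive on an initial part of it, possibly empty, and zero on the remainder. The quantity $\max_ia_i/p_i$ decreases at a speed bounded away from zero on both parts, by (P1) and Lemma 3.4 respectively.

Hence every limit path has $A=0$ from a fixed time $S$ on. The window argument of part 1 completes the proof. ∎

*Proof of part 3.* Call a group *viable* if its index exceeds $1$. We must show that the process cannot linger near the origin, where Proposition 3.7 gives no information. The idea is to apply that proposition on every smaller scale.

*Step 1: two properties of limit paths.* If a limit path has $A,B>0$ at some time, then by (P1) both were positive and decreasing at all earlier times. Together with the proof of part 2, this shows that after a fixed time $S_0$, at most one group has a nonzero coordinate, and such a group is viable.

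The speeds in these arguments, and in Lemma 3.4(2), are constants. There is therefore an $S_1\ge1$ such that the following holds for every limit path that starts within $2u$ of the origin and has no coordinate equal to $1$ on $[0,S_1u]$.

- At time $S_1u$, at most one group has a nonzero coordinate, and such a group is viable.
- If a viable group starts with a positive lead, its lead at time $S_1u$ is at least $u$.

*Step 2: changing scale.* Use the coordinates $(\mathbf x,\mathbf w)=(\mathbf a,\mathbf b)/r$, and measure leads in these units. Since $\gamma=2$, the matching intensities are $K_0x_iw_j$. Thus $r$ enters the dynamics only through the upper boundary $1/r$.

Say that a state has *size at most* $\ell$ if all coordinates are at most $\ell$ and all experienced rates are at most $\ell^3$. Call it *$\ell$-launched* if, in addition, a viable group has lead at least $\rho\ell$. Here $\Theta=3+C_0S_1$, and $\rho\le1/(8C_0\Theta)$ is a small positive constant.

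Suppose $\ell\le1/(\Theta r)$, and start from size at most $\ell$. No coordinate reaches $\Theta\ell$ by time $S_1\ell$. Until then, the process is the same as the one with adaptation rate $1/(\Theta\ell)$. Apply Proposition 3.7 and (13) to that process, and Step 1 with $u=1/\Theta$. For large $\ell$, each of the following transitions occurs in time $S_1\ell$ with probability at least $1-e^{-\sqrt\ell}$.

- **(a)** A state of size at most $\ell$ moves to a state of size at most $\ell/2$, or to a $\Theta\ell$-launched state.
- **(b)** An $\ell$-launched state moves to a $\Theta\ell$-launched state.

For (a), the limit path either ends within $\ell/4$ of the origin or gives a viable group a lead of at least $\ell/(4C_0)$. In both statements the final experienced rates are $O(\ell^2)$.

*Step 3: leaving a bounded set.* Fix a large $R$, and suppose the males are viable. From a state of size at most $R$, consider this sequence of events.

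1. No match occurs for a fixed time, long enough that all experienced rates fall below half their targets and all coordinates exceed $C_0+1$.
2. In the next time unit, male $1$ matches each female exactly $\lceil(\max_jd_j+1)e^{t_1+1}\rceil$ times, and no other match occurs.
3. No match occurs for a further time $t_1$.

During the last stage every $z_j$ is at least $d_j+1$. For large $t_1$, we therefore end with $\mathbf w=\mathbf 0$ and $x_2\ge g_2(c_2/2)t_1$. All coordinates are at most $2C_0t_1$, and the experienced rates are bounded independently of $t_1$.

If $\rho\le g_2(c_2/2)/(2C_0^2)$, this state is $2C_0t_1$-launched. We may take $2C_0t_1\ge R$. All intensities are bounded above throughout, and those needed in the second stage are at least $K_0$. The sequence thus has probability at least some $\pi_R>0$, for all small $r$.

*Step 4: conclusion.* Start from size at most $\ell$, where $\ell\ge R$. Apply (a) repeatedly until the state is launched or has size at most $R$, and in the latter case apply Step 3. For large $R$, this attempt reaches an $\ell'$-launched state with $R\le\ell'\le C_R\ell$, within time $C_R\ell$, with probability at least $\pi_R/2$.

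Whether or not the attempt succeeds, the coordinates at time $C_R\ell$ are $O(\ell)$ and the expected experienced rates are $O(\ell^2)$. By Markov's inequality, the size is then at most $C_R'\ell$, except with probability $O(1/\ell)$.

Fix $m$, and choose $\varepsilon$ so small that $m$ successive attempts starting from $\ell=\varepsilon/r$ take time at most $1/r$ and use only scales below $1/(\Theta r)$. By Step 1, Proposition 3.7 and (13), the state at time $S_0/r$ very likely either has size at most $\varepsilon/r$ or gives a viable group a lead of at least $\varepsilon/(4C_0r)$. In the second case, part 1 applies.

In the first case, some attempt succeeds with probability at least $1-(1-\pi_R/2)^m-o(1)$. Repeating (b) then raises the lead of a viable group to at least $\rho/(\Theta r)$ within time $S_1/r$. This fails with probability at most $\sum_{n\ge0}\exp(-\sqrt{\Theta^nR})$. The resulting state is admissible, so part 1 applies again.

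The total time spent is at most $(S_0+1+S_1)/r$, and the settling time in part 1 does not depend on the lead. Let $r\to0$, then $m\to\infty$, and then $R\to\infty$. ∎

### 3.6 Large markets

*Proof of Proposition 2.3.* Consider the contribution of female $j$ to $Y(p)$. Keep the phase $U_j$ in its first nonzero term, and give every other term a fresh uniform phase. The $k$-th term is nonzero but not first with probability at most $kp^2$. The expected absolute change is thus at most

$$p^2\sum_{k\ge0}k\,e^{-kT_j}(1-e^{-T_j})=p^2d_j.$$

Each interval $[kT_j,(k+1)T_j)$ now independently contains a Bernoulli$(p)$ number of uniformly placed points. Replace this number by a Poisson$(p)$ number, coupled so that the expected absolute difference is $2(e^{-p}-1+p)\le p^2$. This costs at most $p^2(d_j+1)$ and produces a Poisson process of rate $pd_j^\circ$. Summing over $j$,

$$|G_i(p)-\bar g_i(pD)|\le C_0\,p^2\sum_j(2d_j+1).$$

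For $p=m/D$ with $m$ bounded, the right side is $O(1/N)$. For small fixed $\varepsilon$, the values $\bar g_i(c_i^*\pm\varepsilon)$ are bounded away from zero uniformly over $c_i\in I$. Hence $|Dp_i-c_i^*|\le\varepsilon$ for large $N$. ∎

*Proof of Theorem 2.4.* In case 2, put $\delta'=\delta/2$. In case 1, we may assume $\delta\le x_0/2$. Every solution of (9) with $\bar a(0)\ge\delta$ then satisfies

$$\bar a(\tau)\ge\max\{\delta-C_0\tau,\ \min\{\sigma\tau,x_0\}\}\ge2\delta'$$

for some $\delta'>0$. In either case, let $\zeta$ be the first time that the stochastic system has $\bar a\le\delta'$.

Divide time into consecutive blocks of length $H$, and consider those starting before $\zeta$. For small $r$, we have $\bar a\ge\delta'/2$ throughout these blocks. Given $\varepsilon>0$, we will choose $H$, then $v$, then $r_0$, all independently of $K$ and $N$. We show that each block satisfies

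$$\frac1M\sum_i\left|\frac1H\int_{\rm block}\big(g_i(y_i)-F_i(a_i/\bar a)\big)dt\right|\le\varepsilon.\tag{15}$$

Each event discarded below has probability exponentially small in $N$, per block or per time unit. A union bound therefore covers all times up to $e^{\kappa N}$, for some $\kappa>0$.

*Step 1: almost all females are periodic.* At most $CN$ cycles start in any unit interval. By Lemma 3.3, we may assume that no cycle is late, and that the cycles starting in each unit interval have total excess at most $CvN$. It follows that $b_j\le r$ and $\sum_iy_i\le CN$ throughout.

Shift the start of a block to time zero. Call a female *irregular* if one of her cycles meeting the block has positive excess. A cycle with excess $n\ge1$ lasts at most $C+\log n$. So at most $CvNe^{-l}$ such cycles that started in $[-l-1,-l]$ are still running at time zero. In total, there are at most $C_HvN$ irregular females, and they make at most $C_HvN$ matches in the block.

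Let $u_j$ be the point of $[0,T_j]$ nearest to $\log(z_j(0)/d_j)$. For every other female, her $k$-th match in the block, counted from zero, occurs within $(k+1)v$ of $u_j+kT_j$. Define

$$Q(t)=\frac1M\sum_j\#\{k\ge0:u_j+kT_j\le t\}.$$

This function is determined at time zero. With $v'=C_Hv$, the number of matches in $(0,t]$, divided by $M$, lies between $Q(t-v')-v'$ and $Q(t+v')+v'$.

By time change and Poisson concentration, we may assume the same bounds for $M^{-1}\int_0^tKAB$, after enlarging $C_H$. Put $x_i=a_i(0)/\bar a(0)\le1/\delta'$. Since $a_i/\bar a=x_i+O(rH)$, we obtain

$$x_iQ(t-v')-C_H(v+r)\le\int_0^tKa_iB\le x_iQ(t+v')+C_H(v+r).\tag{16}$$

*Step 2: the aggregate flow is steady.* Writing $\{\cdot\}$ for the fractional part, we have for $t\ge0$

$$Q(t)=\frac DMt+Q_0+W(t),\qquad W(t)=\frac1M\sum_j\Big(\tfrac12-\{(t-u_j)d_j^\circ\}\Big),$$

where $|Q_0|\le N/(2M)$. Let $\omega_H(d,\tilde d)$ be the supremum over phases $\theta,\tilde\theta$ of

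$$\left|\frac1H\int_0^H\big(\tfrac12-\{\theta+td^\circ\}\big)\big(\tfrac12-\{\tilde\theta+t\tilde d^\circ\}\big)dt\right|.$$

Then $H^{-1}\int_0^HW^2\le M^{-2}\sum_{j,k}\omega_H(d_j,d_k)$.

The function $\omega_H$ is bounded and continuous. By equidistribution, it tends to zero as $H\to\infty$ whenever $d^\circ/\tilde d^\circ$ is irrational. That holds for almost every pair under the limiting law of the targets, which has no atoms. So $H^{-1}\int_0^H|W|$ is arbitrarily small if $H$, and then $N$, are large. The bound is uniform in the $u_j$.

*Step 3: males experience independent Poisson streams.* Condition on the past at time zero. By time change, the match counts of the males are $n_i(t)=\Pi_i(\int_0^tKa_iB)$, with independent unit Poisson processes $\Pi_i$. Put

$$\tilde n_i(t)=\Pi_i\big(x_i(Dt/M+Q_0)^+\big).$$

By (16), both arguments of $\Pi_i$ lie in an interval $J_i(t)$ determined at time zero. Its length, averaged over $t\in[0,H]$, is at most

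$$\varepsilon_1=\frac CH\int_0^H|W|+C_H(v+r).$$

Thus $|n_i(t)-\tilde n_i(t)|$ is at most the number $\Pi_i(J_i(t))$ of points in that interval. By (8), the $i$-th absolute value in (15) is at most $X_i+C_0y_i(0)/H+C_Hr$, where

$$X_i=\min\left\{2C_0,\ \frac{2C_0}H\int_0^H\Pi_i(J_i(t))\,dt+\left|\frac1H\int_0^Hg_i(\mathcal Y\tilde n_i)\,dt-\bar g_i(x_iD/M)\right|\right\}.$$

The $X_i$ are independent and bounded. Each $\tilde n_i$ is a Poisson process of rate $x_iD/M$, apart from a bounded delay or an initial batch of bounded mean. Lemma 3.2 therefore gives $\mathbb EX_i\le C(\varepsilon_1+H^{-1/2})$. Hoeffding's inequality and the bound $\sum_iy_i(0)\le CN$ now give (15), with the constants chosen in the stated order.

*Step 4: conclusion.* Take $S$ from Lemma 3.4. In case 1 it is the time needed for accuracy $\delta/2$, and in case 2 it bounds the time for $\bar a$ to vanish.

On a window $[nS/r,(n+2)S/r]$, compare the process with the solution $\mathbf a'$ of (9) that starts at the same point. While both means are at least $\delta'/2$,

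$$|F_i(a_i/\bar a)-F_i(a_i'/\bar a')|\le C\big(|a_i-a_i'|+|\bar a-\bar a'|\big).$$

Apply reflection, average over $i$, and use (15) and Gronwall's inequality. Until time $\zeta$, and while $\bar a'\ge\delta'/2$, this gives

$$\frac1M\sum_i\sup|a_i-a_i'|\le Ce^{CS}(\varepsilon S+rH).$$

Choose $\varepsilon$ and $r_0$ to make this less than $\min\{\delta,\delta'\}/2$.

In case 1, $\zeta$ cannot occur in the window, and the required estimate holds on its second half. The next window starts with $\bar a\ge\hat x-\delta\ge\delta$, so induction proves the claim. In case 2, $\bar a'$ reaches $\delta'/2$ before slow time $S$, which forces $\zeta\le S/r$. ∎

### 3.7 Particular rules

*Proof of Proposition 2.5.* The sign of $c^*-c^\circ$ is that of $\mathbb E\varphi(1+X)$, where $X=Z_{c^\circ}/c-1$. The $n$-th cumulant of $Z_m$ is $m/n$, and $c^\circ=c+\frac12+O(1/c)$. Hence

$$\mathbb EX=\frac1{2c}+O(c^{-2}),\qquad\mathbb EX^2=\frac1{2c}+O(c^{-2}),\qquad\mathbb EX^4=O(c^{-2}),$$

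and $\sqrt{2c}\,X$ converges in law to a standard normal variable. In part 1, the Lipschitz bound and uniform integrability give

$$\sqrt{2c}\;\mathbb E\varphi(1+X)\to\frac{|\varphi'(1-)|-|\varphi'(1+)|}{\sqrt{2\pi}}>0.$$

In part 2, Taylor's formula gives

$$\mathbb E\varphi(1+X)=\frac{\varphi''(1)-2|\varphi'(1)|}{4c}+o(1/c).$$

For part 3, the Poisson exponential formula gives $\mathbb Ee^{-sZ_m}=\exp\big(-m\int_0^s\frac{1-e^{-u}}u\,du\big)$. Therefore

$$\frac1{c^*}=\frac1\alpha\int_0^{\alpha/c}\frac{1-e^{-u}}u\,du.$$

The inequality $\tanh(u/2)<u/2$ is equivalent to $(1-e^{-u})/u<2/(2+u)$. For $\alpha\ge2$, the latter is at most $\alpha/(\alpha+u)$. Integration yields $1/c^*<\log(1+1/c)$. For $\alpha<2$, part 2 applies with $P=\alpha$. ∎

*Proof of Corollary 2.6.* The ratio $c^*/c^\circ$ is continuous on $I$, so its minimum exceeds $1$. By Proposition 2.3, both indices exceed $1$ for large $N$. Apply Theorem 2.2. From a symmetric start, the law of the process is invariant under exchanging the groups, which gives the probability $1/2$. ∎

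*Proof of Corollary 2.7.* The law of $Y(3/4)$ does not depend on $\lambda$, and $Y(3/4)<c_i$ has positive probability. So $G_i(3/4)\to\infty$ as $\lambda\to\infty$. For large $\lambda$, we get $\Gamma_{\rm m}\ge3M/4>1$, and likewise $\Gamma_{\rm f}>1$. Apply Theorem 2.2(1). ∎

*Proof of Corollary 2.8.* By (7), $G_i(p)=c_i-pD$, so $\Gamma_{\rm m}=\sum_i\min\{c_i/D,1\}$. Since $M\ge2$, the sign of $\Gamma_{\rm m}-1$ is that of $\sum_ic_i-D$. Apply Theorem 2.2(2) to both groups. ∎

## 4 Discussion

When agents respond to expected matching rates, an individual needs the same number of matches in either role. The groups' total targets then decide which side is selective. When agents respond to realized matches, the number they need depends on whether matches come on demand or by chance.

This difference changes what can be inferred from behavior. In the bistable phase, the observed roles may reflect only the initial state or an early fluctuation. A temporary intervention that gives the other group the lead can then reverse the roles for a very long time, with no change in anyone's goals. The proofs also suggest an empirical signature: matches should be regularly spaced on the selective side and, in a large market, close to Poisson on the other.

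Several limits of the analysis remain:

- Rules are bounded, memory fades exponentially, and acceptance probabilities change additively. Additivity is what makes a selective agent's matching intensity respond so quickly, and multiplicative adjustment may behave differently.
- Escape from a perfectly symmetric start is proved only for $\gamma=2$. Theorem 2.2 also leaves out non-generic targets and indices equal to $1$.
- In the mutually selective phase, we show that all acceptance probabilities become small, but we do not determine their ratios. For large markets, we show that an unsustainable polarization collapses, but not that it never returns.
- We do not treat the crossover in which $rKM$ is of order one. The simulation parameters of Gelastopoulos (2026) give $rKM=0.5$. Describing that crossover would show how large a market must be before its history can determine its roles.
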